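\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tP}{\tilde{\mathsf{P}}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\mh}{\mathrm{mh}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{How Important Is Importance?\\ Locally Balanced Importance Tempering,\\ Metropolis--Hastings and Gapped Ground States}
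\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound what locally balanced importance tempering can gain over unweighted Markov chain Monte Carlo, on general state spaces, for every nondecreasing balancing function $h$ and every number of tries.
Let $\gamma$ be the spectral gap of the underlying jump process and $z$ its mean jump rate, so that one relaxation time costs $z/\gamma$ iterations.
A Metropolis--Hastings sampler with a defensive informed proposal has a gap $g$ with $\min\{1,\gamma\}\le Ch(g)$. Square-root weights therefore gain at most quadratically, apart from the factor $z$.
A two-step Gibbs sampler has gap at least $c\min\{1,\gamma\}$, so against it only the factor $z$ remains.
Both bounds are sharp up to constants for every such $h$, and both have counterparts for individual integrands.
We also treat the signed weights that come from a Hermitian matrix with a unique ground state $\psi$, relative gap $\delta$ and at most $N$ nonzero off-diagonal entries per row.
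Plain Metropolis--Hastings for $|\psi|^2$ on the graph of the matrix has gap at least $c\delta/\{N\log(e/\delta)\}$.
Up to the logarithm, this extends the known guarantee for sign-problem-free Hamiltonians to all sparse Hamiltonians.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Locally Balanced Importance Tempering}\label{sec:setup}
An informed proposal evaluates the target $\pi$ at several candidates before choosing one of them.
The resulting bias can be removed by a Metropolis--Hastings (M--H) step, or by accepting every move and attaching an importance weight to it.
\citet{lsz} showed that the second option, importance tempering, is available at no extra cost for every multiple-try Metropolis algorithm, and they found it faster in simulations.
We ask how much faster it can be.
The ordering of \citet{peskun} does not answer this, because importance tempering permits unbounded jump rates.

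Let $q$ be a proposal kernel on a Polish space $\cX$. Put $M(\ud x,\ud y)=\pi(\ud x)q(x,\ud y)$, and let $M^\top$ be the same measure with its coordinates swapped.
The following assumption is in force in Sections~\ref{sec:intro}--\ref{sec:mt}.

\begin{assumption}\label{ass}
We have $M^\top=rM$ for a Hastings ratio $r\colon\cX^2\to(0,\infty)$ with $r(y,x)=1/r(x,y)$.
The balancing function $h\colon(0,\infty)\to(0,\infty)$ is nondecreasing, with $h(t)=t\,h(1/t)$ and $h(1)=1$.
\end{assumption}

Since $h(t)/t$ is nonincreasing, $h$ is continuous and $1\wedge t\le h(t)\le 1\vee t$. We write $h(0)$ for its limit at zero.
Examples are $1\wedge t$, $2t/(1+t)$, $\sqrt t$ and $(1+t)/2$. Define
\[
\alpha(x,y)=h(r(x,y)),\qquad Z(x)=\int\alpha(x,y)\,q(x,\ud y),\qquad \tP(x,\ud y)=\frac{\alpha(x,y)\,q(x,\ud y)}{Z(x)}.
\]
Informed importance tempering (IIT) runs the chain $\tP$, which is reversible with respect to $\tilde\pi\propto Z\pi$, and gives the state $x$ the weight $1/Z(x)$ \citep{zr,zs}.
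Its multiple-try version, MT-IT, is the same construction on a larger space (Section~\ref{sec:mt}).
If $\bar a=\int(1\wedge r)\,\ud M$ is the acceptance rate of the uninformed M--H kernel $\sP_\mh$, then
\begin{equation}\label{eq:z}
\bar a\le\pi(Z)\le2 .
\end{equation}

We use the two measures of efficiency considered by \citet{lsz}.
The first comes from the $\pi$-reversible jump process with rates $\alpha(x,y)q(x,\ud y)$. With $\nabla u(x,y)=u(y)-u(x)$, set
\[
\cE_h(u)=\frac12\int(\nabla u)^2\alpha\,\ud M,\qquad
\gamma_h=\inf_{u}\frac{\cE_h(u)}{\Var_\pi(u)},\qquad
\tau_h=\frac{\pi(Z)}{\gamma_h},
\]
where $u$ ranges over the nonconstant functions in $L^2(\pi)$.
Thus $\tau_h$ is the mean number of IIT iterations in one relaxation time of the process.
The second is the asymptotic variance of the self-normalized estimator.
Let $L^2_0(\pi)$ be the set of centered functions in $L^2(\pi)$. For $f\in L_0^2(\pi)$ and a stationary $\tP$-chain $(X_t)$, it is
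\[
\sigma_h^2(f)=\pi(Z)^2\lim_{T\to\infty}\frac1T\Var\Big(\sum_{t=1}^T\frac{f(X_t)}{Z(X_t)}\Big)\in[0,\infty],
\]
with $\sigma_h^2(f)=\infty$ if $\pi(f^2/Z)=\infty$.

For a $\pi$-reversible kernel $\sP$, let $\cE_\sP(u)=\pi(u(I-\sP)u)$ and $\Gap(\sP)=\inf_u\cE_\sP(u)/\Var_\pi(u)$.
Let $\MSE_T(\sP,f)$ be the mean squared error of the unweighted average of $f$ over $T$ steps of the stationary $\sP$-chain.
The norm of $L^2(\pi)$ is $\|\cdot\|$, and $c,C$ denote positive universal constants.

\subsection{Paper Overview}
Section~\ref{sec:one} compares IIT with an M--H sampler whose proposal is $(q+\tP)/2$.
The balancing function itself gives the largest possible speed-up: $\min\{1,\gamma_h\}\le Ch(\Gap)$.
For $h(t)=\sqrt t$, the relaxation time of this sampler is at most $C\max\{1,\tau_h/\pi(Z)\}^2$.
No $\pi$-reversible sampler that moves by one proposal step admits a better general bound.

Section~\ref{sec:two} allows two proposal steps per iteration.
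A Gibbs sampler that does not depend on $h$ then has relaxation time at most $6\{1+\tau_h/\pi(Z)\}$, and this is sharp as well.
So the gain from importance tempering has two parts.
One comes from crossing a single state of low probability, and an unweighted sampler can recover it.
The other is the factor $1/\pi(Z)\le1/\bar a$, which comes from skipping holding times.
Section~\ref{sec:mt} extends both comparisons to any number of independent or correlated tries, with the same constants.

Section~\ref{sec:ground} turns to ground states of sparse Hermitian matrices, for which the square-root process is at least as fast as the suitably scaled matrix.
\citet{bcgl} built a jump process for these targets because they considered rapid mixing of M--H unlikely to be provable in the presence of a sign problem.
We show that the plain M--H gap is linear in the relative gap of the matrix, up to a logarithm and the neighborhood size. The comparison covers every eigenvalue and every integrand.
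Section~\ref{sec:disc} discusses earlier work and limitations. All proofs are in the Appendices.

\subsection{User's Guide}
The number to look at is $\pi(Z)$, which is estimated by the reciprocal of the average importance weight in a run of IIT or MT-IT.
If it is of order one, an equal mixture of Algorithms~\ref{alg:def} and~\ref{alg:star} has variance per iteration at most $C\{\sigma_h^2(f)+\|f\|^2\}$ and returns unweighted samples.
If it is small, importance weights can give a gain that no reversible two-step sampler matches.
If an informed proposal with unbounded $h$ is to be used inside M--H, it should be mixed with the uninformed proposal before the acceptance ratio is computed; see Example~\ref{ex:naive}.

\section{Comparison with One-step Metropolis--Hastings Samplers}\label{sec:one}

\subsection{Algorithm}
Let $\sP_\df$ be the M--H kernel with proposal $(q+\tP)/2$. It accepts a move from $x$ to $y$ with probability
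\begin{equation}\label{eq:acc}
\min\left\{1,\ r(x,y)\,\frac{1+\alpha(y,x)/Z(y)}{1+\alpha(x,y)/Z(x)}\right\}.
\end{equation}
We call it the defensive sampler, after the defensive mixtures of \citet{hesterberg}.
Like IIT, it needs one new value of $Z$ per iteration.

\subsection{Theoretical Results}

\begin{theorem}\label{th:one}
Under Assumption~\ref{ass}, the following hold.\smallskip\\
(i) $\min\{1,\gamma_h\}\le1600\,h(\Gap(\sP_\df))$.\smallskip\\
(ii) For every $f\in L_0^2(\pi)$ and $T\ge1$,
\[
\MSE_T(\sP_\df,f)\le1200\left\{h\Big(\frac1T\Big)\frac{\sigma_h^2(f)}{\pi(Z)}+\frac{\|f\|^2}{T}\right\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{app:one} in the Appendices.
\end{proof}

For unbounded $h$, the ratio $\cE_h(u)/\cE_{\sP_\df}(u)$ can be arbitrarily large, so the two forms cannot be compared at the same function.
The proof first changes $u$ on the set where $Z$ is large, replacing it by its average over much more probable neighbors.
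The M--H form controls the size of this change.
After it, the steep edges can be charged to their upper endpoints, where their rates are small.

\begin{corollary}\label{co:mh}
Suppose also that $\cX$ is countable and that $q(x,y)\ge1/N$ whenever $x\ne y$ and $q(x,y)>0$. Then
\[
\Gap(\sP_\mh)\le\gamma_h,\qquad \min\{1,\gamma_h\}\le1600\,h\big(N\,\Gap(\sP_\mh)\big).
\]
Theorem~\ref{th:one}(ii) holds for $\sP_\mh$ with $T$ replaced by $T/N$ on the right-hand side.
In particular, if $h(0)=0$, then $\gamma_h>0$ if and only if $\Gap(\sP_\mh)>0$.
\end{corollary}
\begin{proof}
See Section~\ref{app:one} in the Appendices.
\end{proof}

\citet{lvz} proved the last equivalence on general spaces for bounded $h$.
Corollary~\ref{co:mh} covers unbounded choices such as $\sqrt t$ when the proposal probabilities are bounded below.

\subsection{Two Examples}\label{sec:ex}
Let $\cX$ be the cycle with six states, let $q$ be the simple random walk, and fix $\epsilon\in(0,1]$.
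Write $\Sigma(u)$ for the sum of $(\nabla u)^2$ over the six edges.
Any two states are at most three edges apart, so $(u(x)-u(y))^2\le3\Sigma(u)$ and $\Var_\pi(u)\le\frac34\Sigma(u)$.

\begin{example}[Theorem~\ref{th:one}(i) is sharp for every $h$]\label{ex:one}
Let $\pi\propto(1,1,\epsilon,1,1,\epsilon)$. Every edge has $\alpha M\ge h(\epsilon)/12$, so $\gamma_h\ge h(\epsilon)/9$. Also $\pi(Z)\ge1/2$.
Let $\sP$ be any $\pi$-reversible kernel that moves only to adjacent states.
For $u=(1,1,0,-1,-1,0)$, the energy $\cE_\sP(u)$ is at most the mass of the two light states. Hence $\Gap(\sP)\le\epsilon/2$ and
\[
\min\{1,\gamma_h\}\ge h(\Gap(\sP))/9 .
\]
For $h(t)=\sqrt t$, we get $\tau_h\le18\epsilon^{-1/2}$ against a relaxation time of at least $2/\epsilon$.
If $h(0)>0$, then $\gamma_h$ stays bounded below as $\epsilon\to0$, so it gives no lower bound on the gap of a one-step sampler.
\end{example}

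\begin{example}[The mixture is needed]\label{ex:naive}
Let $\pi\propto(1,\epsilon,\epsilon,\epsilon,\epsilon,\epsilon)$, and let $p$ be the mass of one light state.
Comparing each value of $u$ with its value at the heavy state gives $\Var_\pi(u)\le15p\,\Sigma(u)$. Since $\cE_h(u)\ge p\,\Sigma(u)/2$, we have $\gamma_h\ge1/30$.
The informed M--H sampler of \citet{zanella} proposes from $\tP$ alone, and its probability flow is $\alpha M/\{Z(x)\vee Z(y)\}$.
The test function $(0,0,1,1,1,0)$ shows that its gap is at most $2/h(1/\epsilon)$, which tends to zero when $h$ is unbounded.
This is the collapse of acceptance rates observed by \citet{zyvrr}.
\end{example}

\section{Comparison with a Two-step Gibbs Sampler}\label{sec:two}

\subsection{Algorithm}
Given $X=x$, let $Y=x$ with probability $1/2$, and otherwise draw $Y$ from $q(x,\cdot)$.
When $X\sim\pi$, the conditional law of $X$ given $Y=y$ is proportional to
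\[
\delta_y(\ud x')+r(y,x')\,q(y,\ud x').
\]
Draw the next state from this law, and call the resulting $\pi$-reversible kernel $\sP_\star$.
It is a lazy variant of the Hamming ball sampler of \citet{ty} and of the star-shaped proposal of \citet{tjelmeland}.
On a discrete space it evaluates $\pi$ on one neighborhood per iteration.

\subsection{Theoretical Results}

\begin{theorem}\label{th:two}
Under Assumption~\ref{ass}, the following hold.\smallskip\\
(i) $1/\Gap(\sP_\star)\le6\,(1+1/\gamma_h)=6\,\{1+\tau_h/\pi(Z)\}$.\smallskip\\
(ii) Let $\sP_\mix=(\sP_\star+\sP_\df)/2$. For every $f\in L_0^2(\pi)$ and $T\ge1$,
\[
\MSE_T(\sP_\mix,f)\le\frac{216}{T}\left\{\frac{\sigma_h^2(f)}{\pi(Z)}+\|f\|^2\right\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{app:two} in the Appendices.
\end{proof}

Since $\sP_\star$ does not involve $h$, part (i) and \eqref{eq:z} give $1/\Gap(\sP_\star)\le6\,(1+\inf_h\tau_h/\bar a)$.
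The component $\sP_\df$ in part (ii) handles integrands whose IIT variance is small because $\tP$ is nearly periodic.

\begin{example}[Theorem~\ref{th:two}(i) is sharp for every $h$]\label{ex:two}
On the cycle of Section~\ref{sec:ex}, let $\pi\propto(1,\epsilon,\epsilon,1,\epsilon,\epsilon)$.
Every edge has $\alpha M\ge\epsilon/12$, so $\gamma_h\ge\epsilon/9$.
If $\sP$ is $\pi$-reversible and moves by at most two edges, the test function $(1,0,0,-1,0,0)$ gives $\Gap(\sP)\le2\epsilon\le18\gamma_h$.
For $h(t)=1\wedge t$, all six edges carry the same flow and $\tau_h\le9$ for every $\epsilon$.
So the factor $1/\pi(Z)$ cannot be removed from either theorem.
\end{example}

A gap in continuous time does not by itself bound the number of jumps made from a poor starting point, as \citet{bcgl} and \citet{zhou} note in their settings.
For locally balanced rates, it does bound the gap of the jump chain. Let
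\[
b=\operatorname*{ess\,sup}_x\int\ind\{r(x,y)\le1\}\,\alpha(x,y)\,q(x,\ud y)\le1
\]
be the largest rate of downhill moves.

\begin{proposition}\label{pr:cold}
Under Assumption~\ref{ass}, $1/\Gap(\tP)\le2+3b/\gamma_h$, where the gap is taken in $L^2(\tilde\pi)$.
\end{proposition}
\begin{proof}
See Section~\ref{app:prelim} in the Appendices.
\end{proof}

On a finite space, the lazy IIT chain is therefore within total variation distance $\varepsilon$ of $\tilde\pi$ after $C(1+b/\gamma_h)\log\{1/(\varepsilon\tilde\pi(x_0))\}$ iterations, from any state $x_0$ of positive probability.

\section{Multiple-try Samplers}\label{sec:mt}

\subsection{Algorithms}
Fix $m\ge2$. Let $q_m(x,\cdot)$ be an exchangeable law of $m$ tries with marginal $q(x,\cdot)$, and let $\cS$ be the multiset of tries.
Write $q_m(x,\cdot\mid y)$ for the law of $\cS$ given that the first try equals $y$, and put
\[
Z(x,\cS)=\frac1m\sum_{y\in\cS}\alpha(x,y).
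\]
From $(x,\cS)$, the MT-IT sampler of \citet{lsz} selects $x'\in\cS$ with probability proportional to $\alpha(x,x')$, draws $\cS'\sim q_m(x',\cdot\mid x)$, and moves to $(x',\cS')$.
The weight of $(x,\cS)$ is $1/Z(x,\cS)$.
Sampling neighbors without replacement gives their random neighborhood sampler.

Algorithms~\ref{alg:def} and~\ref{alg:star} are the $m$-try versions of $\sP_\df$ and $\sP_\star$.
They use $2m-1$ and $m$ new evaluations of $\pi$ per iteration, against $m-1$ for MT-IT.
The first has the same cost as the multiple-try Metropolis algorithm of \citet{llw}.

\begin{algorithm}[ht]
\caption{Defensive multiple-try Metropolis: one iteration from $x$.}\label{alg:def}
\begin{algorithmic}
\State Draw $\cS\sim q_m(x,\cdot)$.
\State Select $x'\in\cS$ with probability $\{1+\alpha(x,x')/Z(x,\cS)\}/(2m)$.
\State Draw $\cS'\sim q_m(x',\cdot\mid x)$.
\State Move to $x'$ with probability $\min\Big\{1,\ r(x,x')\dfrac{1+\alpha(x',x)/Z(x',\cS')}{1+\alpha(x,x')/Z(x,\cS)}\Big\}$; otherwise stay at $x$.
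\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Multiple-try star sampler: one iteration from $x$.}\label{alg:star}
\begin{algorithmic}
\State With probability $1/2$, set $y\leftarrow x$ and draw $\cS\sim q_m(x,\cdot)$.
\State Otherwise, draw $y\sim q(x,\cdot)$ and $\cS\sim q_m(y,\cdot\mid x)$.
\State Give $y$ the weight $m$, and give each $x'\in\cS$ the weight $r(y,x')$.
\State Move to one of these $m+1$ states with probability proportional to its weight.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
Let $\Pi(\ud x,\ud\cS)=\pi(\ud x)q_m(x,\ud\cS)$.
Let $\bar q$ be the kernel that selects $x'$ uniformly from $\cS$ and then draws $\cS'\sim q_m(x',\cdot\mid x)$.

\begin{corollary}\label{co:mt}
The pair $(\Pi,\bar q)$ satisfies Assumption~\ref{ass}, its IIT sampler is MT-IT, and $\Pi(Z)=\pi(Z)$.
Let $\gamma_h$, $\tau_h$ and $\sigma_h^2(f)$ refer to MT-IT.
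Then Algorithms~\ref{alg:def} and~\ref{alg:star} are $\pi$-reversible, and Theorems~\ref{th:one} and~\ref{th:two} hold with their kernels in place of $\sP_\df$ and $\sP_\star$.
Proposition~\ref{pr:cold} holds for the MT-IT chain with $b$ replaced by $1$.
\end{corollary}
\begin{proof}
See Section~\ref{app:two} in the Appendices.
\end{proof}

On a cycle, MT-IT with two tries drawn without replacement is IIT.
So Examples~\ref{ex:one} and~\ref{ex:two} show that the gap bounds are sharp already for $m=2$.

\section{Signed Weights and Ground States}\label{sec:ground}

\subsection{Setting}
Let $\Omega$ be finite, and let $H$ be a Hermitian matrix indexed by $\Omega$ whose eigenvalues $E_0\le E_1\le\dots\le E_{\max}$ are not all equal.
Let $\psi$ be a unit eigenvector for $E_0$. The target is $\pi(x)=|\psi(x)|^2$ on its support $\cX$. Put
\[
A=\frac{H-E_0I}{E_{\max}-E_0},\qquad \delta_k=\frac{E_k-E_0}{E_{\max}-E_0},\qquad\delta=\delta_1 .
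\]
Let $\sP_\mh$ be the M--H kernel for any proposal such that
\begin{equation}\label{eq:N}
q(x,y)\ge1/N\quad\text{whenever }x\ne y\text{ and }H_{xy}\ne0 .
\end{equation}
Proposals outside $\cX$ are rejected.
If each row of $H$ has at most $N$ nonzero off-diagonal entries, the uniform proposal on the graph of $H$ satisfies \eqref{eq:N}.

Since $A\psi=0$, every real function $u$ satisfies
\begin{equation}\label{eq:gs}
\delta\,\Var_\pi(u)\le\langle u\psi,A\,u\psi\rangle=-\frac12\sum_{x,y}\mathrm{Re}\big\{\overline{\psi(x)}A_{xy}\psi(y)\big\}\,(u(x)-u(y))^2 .
\end{equation}
The right-hand side is a Dirichlet form with weights of either sign, each at most $\sqrt{\pi(x)\pi(y)}$ in size.
So the square-root process has gap at least $\delta/N$. This is essentially the fixed-node argument used by \citet{bcgl}.
For the uniform proposal, Corollary~\ref{co:mh} then gives $\Gap(\sP_\mh)\ge c\delta^2/N^3$.
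Taking absolute values, however, discards the fact that $A$ is bounded and positive semidefinite. Keeping it removes the quadratic loss.

\subsection{Theoretical Results}

\begin{theorem}\label{th:ground}
In the setting above, assume \eqref{eq:N}, and let $0=\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $I-\sP_\mh$.\smallskip\\
(i) For every real function $u$ and every $\eta\in(0,1]$,
\[
\langle u\psi,A\,u\psi\rangle\le CN\log(e/\eta)\,\cE_{\sP_\mh}(u)+\eta\|u\|^2 .
\]
(ii) If $1\le k<|\cX|$ and $\delta_k>0$, then
\[
\lambda_k\ge\frac{c\,\delta_k}{N\log(e/\delta_k)} .
\]
(iii) If $\delta>0$, then for every $f\in L_0^2(\pi)$ and $T\ge1$, with $A$ inverted on $\psi^\perp$,
\[
\MSE_T(\sP_\mh,f)\le\frac{CN\log(e/\delta)}{T}\,\langle f\psi,A^{-1}f\psi\rangle .
\]
\end{theorem}
\begin{proof}
See Section~\ref{app:signed} in the Appendices.
\end{proof}

The bound on $\lambda_1$ is optimal up to the logarithm.
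If $H$ is the Laplacian of a cycle and each neighbor is proposed with probability $1/N$, then $\lambda_1\le4\delta/N$.

\begin{corollary}\label{co:mix}
Assume \eqref{eq:N} and $\delta>0$, and let $\varepsilon\in(0,1)$. From any $x_0\in\cX$, the lazy chain $(I+\sP_\mh)/2$ is within total variation distance $\varepsilon$ of $\pi$ once the number of steps is at least
\[
\frac{CN}{\delta}\,\log\frac e\delta\,\log\frac1{\varepsilon\,\pi(x_0)} .
\]
\end{corollary}
\begin{proof}
See Section~\ref{app:signed} in the Appendices.
\end{proof}

\begin{remark}
Suppose that $H$ is a $k$-local Hamiltonian on $n$ qubits, with $k$ fixed and $\Delta=E_1-E_0>0$.
Flipping a uniformly chosen set of at most $k$ bits gives $N=O(n^k)$, and $\delta\ge\Delta/(2\|H\|_{\rm op})$.
Corollary~\ref{co:mix} then uses $O(n^k\|H\|_{\rm op}/\Delta)$ probability ratios, up to logarithms.
\citet{bgl} obtained this order for sign-problem-free $H$.
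Their general bound involves the sensitivity $\max_{x\ne y}|H_{xy}\psi(y)/\psi(x)|$, which Corollary~\ref{co:mix} does not need.
The general sampler of \citet{bcgl} is guaranteed to use $O(\varepsilon^{-1}n^{2k}\|H\|_{\rm op}/\Delta)$ amplitude ratios, up to logarithms.
It also needs the phases of these ratios, the entries of $H$ and a suitable starting state.
\end{remark}

\subsection{An Example with a Determinantal Target}
Take a graph with maximum degree $D$ and Laplacian eigenvalues $\mu_1\le\mu_2\le\cdots$, and suppose $\Delta=\mu_{k+1}-\mu_k>0$.
Let the columns of $V$ be the first $k$ orthonormal eigenvectors.
The projection determinantal process gives a set $S$ of $k$ vertices the probability $\det(V_S)^2$.
The chain that replaces a point by an arbitrary vertex mixes rapidly \citep{aor}.
Consider instead the M--H chain that proposes to move a uniformly chosen point to a uniformly chosen adjacent vertex.

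Let $H$ be the $k$-th additive compound of the Laplacian.
Its eigenvalues are the sums of $k$ of the $\mu_i$ with distinct indices, and its ground state is $\psi(S)=\det V_S$.
Its nonzero off-diagonal entries equal $\pm1$ and correspond to the local moves.
Thus $N=kD$ and $\delta\ge\Delta/(2kD)$.
By Theorem~\ref{th:ground}(ii), the local chain has relaxation time at most $C(kD)^2\Delta^{-1}\log(2ekD/\Delta)$, although many of the determinants may vanish.

\section{Discussion}\label{sec:disc}
The closest earlier result to Theorems~\ref{th:one} and~\ref{th:two} is the gap equivalence of \citet{lvz}, which assumes a bounded balancing function.
\citet{fv} compare importance sampling corrections with direct MCMC under bounds on the weights and on the ratio of the Dirichlet forms.
Our results need no such bounds.
\citet{pz} showed that a $\pi$-reversible sampler with $m$ proposals improves the M--H gap by at most a factor $m$.
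Example~\ref{ex:one} shows that importance tempering escapes this limit with two tries, and Corollary~\ref{co:mt} gives limits that do apply to it.
Our remedy for low acceptance rates is related to the thresholded proposals of \citet{zyvrr}.
Redefining a test function by local averages is a familiar device for comparing chains on different spaces; see \citet{smith}.

For Theorem~\ref{th:ground}, the closest results are the vertex isoperimetric inequalities for ground states of \citet{eh} and \citet{cb}, which also allow arbitrary signs.
Combined with Cheeger's inequality, they lead to an M--H gap of order at least $(\delta/N)^2$.
Polynomial mixing is thus implicit in those papers, although we have not seen it stated.
What Theorem~\ref{th:ground} adds is the nearly linear bound and the comparison of the whole quadratic forms, with no dependence on $|\Omega|$.
Its proof uses pointwise gradients in the sense of \citet{hajlasz} and dyadic truncation in the manner of \citet{bcls}.

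The results have several limitations.
The constants are not optimized, so they do not decide between samplers whose efficiencies differ by a moderate factor.
In applications where $\pi(Z)$ is small, Theorems~\ref{th:one} and~\ref{th:two} leave room for large gains from importance weights.
They do not cover weights that are not locally balanced, such as those obtained by tempering $\pi$.
The sampler in Theorem~\ref{th:ground} needs the ratios $\pi(y)/\pi(x)$, which can be hard to compute.
Finally, for $n$ spins on a lattice with bounded short-range interactions and a constant energy gap, that theorem gives a relaxation time of $O(n^2\log n)$.
We do not know whether a nearly linear bound holds there.

\newpage
\appendix
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}
\numberwithin{equation}{section}
\begin{center}\LARGE Appendices\end{center}

\section{Proofs for Sections~\ref{sec:one}--\ref{sec:mt}}

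\subsection{Preliminaries}\label{app:prelim}
Let $\Gamma=\alpha M$. This measure is symmetric and equals $Z(x)\pi(\ud x)\tP(x,\ud y)$.
Write $\cE_\df$, $\cE_\star$ and $\cE_\mh$ for the forms of $\sP_\df$, $\sP_\star$ and $\sP_\mh$.
For every $\pi$-reversible $\sP$, the map $\cE_\sP^{1/2}$ is a seminorm and $\cE_\sP(u)\le2\|u\|^2$. Hence
\begin{equation}\label{eq:tri}
\cE_\sP(F)^{1/2}\le\cE_\sP(u)^{1/2}+\sqrt2\,\|F-u\| .
\end{equation}

An \emph{orientation} is a measurable $\theta\colon\cX^2\to[0,1]$ with $\theta(x,y)+\theta(y,x)=1$.
If $G$ is a symmetric function and $\nu$ a symmetric measure, then $\frac12\int G\,\ud\nu=\int\theta G\,\ud\nu$.
The \emph{uphill} orientation equals $1$, $1/2$ or $0$ according as $r>1$, $r=1$ or $r<1$.

By \eqref{eq:acc} and the identity $r(x,y)\alpha(y,x)=\alpha(x,y)$, we have $\cE_\df(u)=\frac12\int(\nabla u)^2\ud J$ for the symmetric measure
\[
J=\frac12\min\Big\{1+\frac{\alpha(x,y)}{Z(x)},\ r(x,y)+\frac{\alpha(x,y)}{Z(y)}\Big\}M .
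\]
Since $\alpha\le r$ when $r\ge1$, it follows that
\begin{align}
J&\ge\frac{\Gamma}{2\{Z(x)\vee Z(y)\}}&&\text{everywhere},\label{eq:J1}\\
J&\ge\frac M2\quad\text{and}\quad J\ge\frac{\Gamma}{2\{1\vee Z(x)\}}&&\text{on }\{r\ge1\}.\label{eq:J2}
\end{align}

For a $\pi$-reversible $\sP$, $f\in L_0^2(\pi)$ and $\eta>0$, define
\begin{equation}\label{eq:R}
\cR_\sP(f,\eta)=\pi\big(f\,\{(1+\eta)I-\sP\}^{-1}f\big)=\sup_{u\ne0}\frac{\pi(fu)^2}{\cE_\sP(u)+\eta\|u\|^2}.
\end{equation}

\begin{lemma}\label{lm:mse}
$\MSE_T(\sP,f)\le3T^{-1}\cR_\sP(f,1/T)$.
\end{lemma}
\begin{proof}
The left-hand side is the integral of $w(\lambda)=T^{-2}\sum_{i,j=1}^T\lambda^{|i-j|}$ against the spectral measure of $f$.
For $\lambda\ge0$, we have $Tw(\lambda)\le(1+\lambda)/(1-\lambda)$.
For $\lambda<0$, we have $Tw(\lambda)=1+2\sum_{k=1}^{T-1}(1-k/T)\lambda^k\le1$, because the terms alternate in sign and decrease in size.
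In both cases $w(\lambda)\le\min\{1,2/t\}\le3/(1+t)$, where $t=T(1-\lambda)$. Integrating gives the claim.
\end{proof}

\begin{lemma}\label{lm:Z}
For $u\in L^2(\pi)$, we have $\pi(Zu^2)\le3b\|u\|^2+2\cE_h(u)$.
\end{lemma}
\begin{proof}
Let $\theta$ be the uphill orientation. Since $u(x)^2\le2u(y)^2+2(\nabla u)^2$,
\[
\pi(Zu^2)=\int\theta\,\{u(x)^2+u(y)^2\}\,\ud\Gamma\le3\int\theta\,u(y)^2\,\ud\Gamma+2\cE_h(u).
\]
If $\theta(x,y)>0$, then $r(y,x)\le1$. By the symmetry of $\Gamma$, the last integral is at most $b\|u\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cold}]
It suffices to consider bounded $u$ with $\pi(u)=0$. The Dirichlet form of $\tP$ at $u$ is $\cE_h(u)/\pi(Z)$.
By Lemma~\ref{lm:Z}, $\pi(Z)\Var_{\tilde\pi}(u)\le\pi(Zu^2)\le(3b/\gamma_h+2)\,\cE_h(u)$.
\end{proof}

The next lemma turns the asymptotic variance of IIT into a bound on linear functionals.

\begin{lemma}\label{lm:var}
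Let $f\in L_0^2(\pi)$ satisfy $s^2:=\sigma_h^2(f)/\pi(Z)<\infty$. If $F\in L^2(\pi)$ and $\cE_h(F)<\infty$, then
\[
|\pi(fF)|\le s\,\cE_h(F)^{1/2}+\|f\|\,\{2\cE_\df(F)\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\mu=Z\pi$ and $G=f/Z$. Then $G\in L^2(\mu)$, and $F\in L^2(\mu)$ by Lemma~\ref{lm:Z}.
Let $\nu$ be the spectral measure of $G$ for $\tP$ on $L^2(\mu)$.
The spectral formula for the asymptotic variance \citep{kv} gives $s^2=\int(1+\lambda)/(1-\lambda)\,\nu(\ud\lambda)$. In particular $\nu(\{1\})=0$.
Let $G_n$ be the spectral projection of $G$ onto $[-1,1-1/n]$, so that $G_n\to G$ in $L^2(\mu)$.
Put $\phi_n=(I-\tP)^{-1}G_n$ and $D_n(x,y)=\phi_n(y)-\tP\phi_n(x)$. Then
\[
\nabla\phi_n=D_n-G_n(x),\qquad\int D_n^2\,\ud\Gamma=\mu(\phi_n^2)-\mu\big((\tP\phi_n)^2\big)\le s^2 .
\]
Let $\theta$ equal $1$, $1/2$ or $0$ according as $Z(x)>Z(y)$, $Z(x)=Z(y)$ or $Z(x)<Z(y)$. We have
\[
\mu(G_nF)=\int\theta\,\nabla\phi_n\nabla F\,\ud\Gamma=\int\theta D_n\nabla F\,\ud\Gamma-\int\theta\,G_n(x)\nabla F\,\ud\Gamma .
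\]
The first term on the right is at most $s\,\cE_h(F)^{1/2}$ in absolute value.
Letting $n\to\infty$ and applying Cauchy--Schwarz to the second term gives
\[
|\pi(fF)|\le s\,\cE_h(F)^{1/2}+\Big(\int\frac{f(x)^2}{Z(x)}\,\ud\Gamma\Big)^{1/2}\Big(\int\frac{\theta\,(\nabla F)^2}{Z(x)}\,\ud\Gamma\Big)^{1/2}.
\]
The first integral equals $\|f\|^2$. The second is at most $2\cE_\df(F)$ by \eqref{eq:J1}, since $Z(x)\ge Z(y)$ where $\theta>0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:one}}\label{app:one}

\begin{lemma}\label{lm:smooth}
For every $\eta\in(0,1/4]$ and $u\in L^2(\pi)$, there is $F\in L^2(\pi)$ such that
\[
\|F-u\|^2\le16\,\cE_\df(u),\qquad\cE_\df(F)\le45\,\cE_\df(u),\qquad
\cE_h(F)\le200\,h(1/\eta)\{\cE_\df(u)+\eta\|u\|^2\}.
\]
\end{lemma}
\begin{proof}
Put $K=h(1/\eta)=h(\eta)/\eta\ge1$, and define
\[
B=\{x:Z(x)>2K\},\qquad\cB=\{(x,y):x\in B,\ r(x,y)>1/\eta\}.
\]
Let $Z_0(x)=\int\ind_\cB(x,y)\alpha(x,y)q(x,\ud y)$.
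Moves with $r\le1/\eta$ contribute at most $K$ to $Z(x)$, so $Z_0>Z/2>K$ on $B$.
On $\cB$ we have $\alpha(y,x)\le h(\eta)$. By the symmetry of $\Gamma$, every $G\in L^2(\pi)$ therefore satisfies
\begin{equation}\label{eq:top}
\int_\cB G(y)^2\,\ud\Gamma\le h(\eta)\|G\|^2=K\eta\|G\|^2 .
\end{equation}
Let $W(x,\ud y)=\ind_\cB(x,y)\alpha(x,y)q(x,\ud y)/Z_0(x)$ for $x\in B$, and $W(x,\cdot)=0$ otherwise.
Jensen's inequality and \eqref{eq:top} give $\|WG\|^2\le\eta\|G\|^2$, so $W$ has norm at most $1/2$ on $L^2(\pi)$. Define
\[
F=(I-W)^{-1}(u\ind_{B^c}).
\]
Then $F=u$ outside $B$ and $F=WF$ on $B$.

We have $(I-W)(F-u)=Wu-u\ind_B$. By Jensen's inequality, the bound $Z_0>Z/2$ and \eqref{eq:J2},
\[
\|Wu-u\ind_B\|^2\le\int_\cB\frac{(\nabla u)^2}{Z_0(x)}\,\ud\Gamma\le4\int_\cB(\nabla u)^2\,\ud J\le4\,\cE_\df(u).
\]
The last step holds because the uphill orientation $\theta$ equals $1$ on $\cB$.
This proves the first claim. The second follows from \eqref{eq:tri}, since $(1+4\sqrt2)^2<45$.

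For the third, write $\cE_h(F)=\int\theta(\nabla F)^2\ud\Gamma$.
A pair outside $\cB$ with $r\ge1$ has $Z(x)\le2K$ or $\alpha(x,y)\le K$. In either case \eqref{eq:J2} gives $\Gamma\le4KJ$ there.
These pairs contribute at most $4K\cE_\df(F)\le180K\cE_\df(u)$.
For $x\in B$, the value $F(x)$ is the mean of $F$ under $W(x,\cdot)$, and a variance is at most the second moment. Hence, by \eqref{eq:top},
\[
\int_\cB(\nabla F)^2\,\ud\Gamma\le\int_\cB F(y)^2\,\ud\Gamma\le K\eta\|F\|^2\le2K\eta\|u\|^2+8K\cE_\df(u).
\]
Adding the two contributions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
(i) If $\Gap(\sP_\df)\ge1/64$, the right-hand side exceeds $1$.
Otherwise, take $\eta$ with $\Gap(\sP_\df)<\eta\le1/64$, and take $u\in L_0^2(\pi)$ with $\|u\|=1$ and $\cE_\df(u)\le\eta$.
The function $F$ of Lemma~\ref{lm:smooth} has $\|F-u\|\le1/2$, so $\Var_\pi(F)\ge1/4$. Also $\cE_h(F)\le400\,h(\eta)$.
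Thus $\gamma_h\le1600\,h(\eta)$. Let $\eta$ decrease to $\Gap(\sP_\df)$.

(ii) We may assume that $s^2=\sigma_h^2(f)/\pi(Z)$ is finite. Fix $\eta\le1/4$ and $u\in L^2(\pi)$.
Lemmas~\ref{lm:var} and~\ref{lm:smooth} give
\[
|\pi(fu)|\le|\pi(fF)|+\|f\|\,\|F-u\|\le\Big[s\sqrt{200\,h(1/\eta)}+(\sqrt{90}+4)\|f\|\Big]\{\cE_\df(u)+\eta\|u\|^2\}^{1/2}.
\]
By \eqref{eq:R} and $\eta h(1/\eta)=h(\eta)$,
\begin{equation}\label{eq:Rdef}
\eta\,\cR_{\sP_\df}(f,\eta)\le400\,\{h(\eta)s^2+\eta\|f\|^2\}.
\end{equation}
For $T\ge4$, apply this with $\eta=1/T$ and use Lemma~\ref{lm:mse}. For $T<4$, use $\MSE_T\le\|f\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:mh}]
The bound $h(t)\ge1\wedge t$ gives $\cE_\mh\le\cE_h$.
For $x\ne y$ with $M(x,y)>0$, we have $J(x,y)\le\pi(x)\wedge\pi(y)\le N\{M(x,y)\wedge M(y,x)\}$. So $\cE_\df\le N\cE_\mh$, which gives the second gap bound.
It also gives $\cR_{\sP_\mh}(f,1/T)\le N\cR_{\sP_\df}(f,N/T)$.
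For $T\ge4N$, combine this with \eqref{eq:Rdef} and Lemma~\ref{lm:mse}. For $T<4N$, use $\MSE_T\le\|f\|^2$.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:two} and~\ref{sec:mt}}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $X\sim\pi$, and let $Y$ be as in the definition of $\sP_\star$. For $u\in L^2(\pi)$, put $F(y)=\mathbb E[u(X)\mid Y=y]$. Then
\[
\cE_\star(u)=\mathbb E\{u(X)-F(Y)\}^2=\frac12\|F-u\|^2+\frac12\int\{u(x)-F(y)\}^2\,\ud M .
\]
Since $\Gamma\le M+M^\top$, we have $\cE_h(F)\le\int(\nabla F)^2\ud M$.
Writing $\nabla F=\{F(y)-u(x)\}+\{u(x)-F(x)\}$, we obtain
\begin{equation}\label{eq:star}
\cE_h(F)\le4\,\cE_\star(u),\qquad\|F-u\|^2\le2\,\cE_\star(u).
\end{equation}
For $\gamma_h>0$, it follows that
\[
\Var_\pi(u)^{1/2}\le\Var_\pi(F)^{1/2}+\|F-u\|\le(2\gamma_h^{-1/2}+\sqrt2)\,\cE_\star(u)^{1/2},
\]
and Cauchy--Schwarz gives (i).

For (ii), let $\cE=(\cE_\star+\cE_\df)/2$, and assume that $s^2=\sigma_h^2(f)/\pi(Z)$ is finite.
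By \eqref{eq:star} and \eqref{eq:tri}, we have $\cE_h(F)\le8\cE(u)$, $\|F-u\|^2\le4\cE(u)$ and $\cE_\df(F)\le18\cE(u)$.
Lemma~\ref{lm:var} gives $|\pi(fu)|\le(\sqrt8\,s+8\|f\|)\,\cE(u)^{1/2}$.
Hence $\cR_{\sP_\mix}(f,\eta)\le72(s^2+\|f\|^2)$ for every $\eta>0$, and Lemma~\ref{lm:mse} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:mt}]
Draw $(x,\cS)$ from $\Pi$ and $(x',\cS')$ from $\bar q$.
By exchangeability, $(x,x')$ has law $M$. Given this pair, $\cS$ and $\cS'$ are independent with laws $q_m(x,\cdot\mid x')$ and $q_m(x',\cdot\mid x)$.
The conditional description is unchanged when the two extended states are swapped. So the Hastings ratio of $(\Pi,\bar q)$ is $r(x,x')$.
The total jump rate is then $Z(x,\cS)$, whose mean is $\pi(Z)$, and the informed kernel is MT-IT.
All the preceding results apply to $(\Pi,\bar q)$.

Let $\bar\sP$ be the defensive, star or mixed kernel of $(\Pi,\bar q)$.
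The corresponding algorithm on $\cX$ has the kernel $\sP$ obtained by drawing $\cS\sim q_m(x,\cdot)$, applying $\bar\sP$ and discarding the tries.
For functions $u,v$ of $x$ alone, $\pi(u\,\sP v)=\Pi(u\,\bar\sP v)$.
So $\sP$ is $\pi$-reversible and $\cE_\sP(u)=\cE_{\bar\sP}(u)$.
Restricting the variational formulas to such functions gives $\Gap(\sP)\ge\Gap(\bar\sP)$ and $\cR_\sP(f,\eta)\le\cR_{\bar\sP}(f,\eta)$.
The error bounds above were derived from bounds on $\cR$ through Lemma~\ref{lm:mse}, so they hold for $\sP$ as well.
\end{proof}

\section{Proofs for Section~\ref{sec:ground}}\label{app:signed}

\subsection{Bounding a Signed Dirichlet Form}
Let $\cX$ be finite. Let $a$ be a real symmetric matrix with zero row sums such that the form
\[
\cA(u,v)=\sum_{x,y}\overline{u(x)}\,a(x,y)\,v(y),\qquad\cA(u)=\cA(u,u),
\]
satisfies $0\le\cA(u)\le\|u\|^2$ for all real $u$.
The same bounds hold for complex $u$, because $\cA(u)=\cA(\mathrm{Re}\,u)+\cA(\mathrm{Im}\,u)$.
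Call $g\ge0$ a \emph{gradient} of a real function $u$ if
\[
|u(x)-u(y)|\le g(x)+g(y)\quad\text{whenever }a(x,y)\ne0 .
\]

\begin{lemma}\label{lm:fourier}
Let $g$ be a gradient of $u$ with $g\le\ell$, where $\ell>0$. For every $L\ge e$,
\[
\cA(u)\le C\big\{\|g\|^2\log L+L^{-2}\ell^2\,\pi(g>0)\big\}.
\]
\end{lemma}
\begin{proof}
Let $S^2$ be the supremum of $\cA(v)$ over all real $v$ with gradient $g$.
It is finite, because $\cA(v)=-\frac12\sum_{x,y}a(x,y)(v(x)-v(y))^2$. We bound $S$.

\emph{Step 1: an identity.} Fix such a $v$. For $j,k\in\{1,2\}$, put
\[
t_{jk}(x,y)=\{v(y)+kg(y)\}-\{v(x)-jg(x)\}.
\]
This is nonnegative whenever $a(x,y)\ne0$.
Let $c_0=\int_0^\infty(\omega-\sin\omega)\omega^{-3}\ud\omega\in(0,\infty)$. For $t\ge0$, rescaling gives
\begin{equation}\label{eq:sin}
c_0t^2=\int_0^\infty(\omega t-\sin\omega t)\,\omega^{-3}\,\ud\omega .
\end{equation}
Let $\beta_1=2$ and $\beta_2=-1$, so that $\sum_j\beta_j(v\pm jg)=v$.
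Apply \eqref{eq:sin} to $t_{jk}(x,y)$, multiply by $\beta_j\beta_k\,a(x,y)$, and sum over $j,k,x,y$.
Terms that depend only on $x$ or only on $y$ vanish, since the rows and columns of $a$ sum to zero.
The left-hand side becomes $-2c_0\cA(v)$, and the term $\omega t$ disappears on the right. Therefore
\begin{equation}\label{eq:id}
2c_0\,\cA(v)=\int_0^\infty\mathrm{Im}\,\cA(U_\omega^-,U_\omega^+)\,\frac{\ud\omega}{\omega^3},\qquad
U_\omega^\pm=\sum_j\beta_je^{i\omega(v\pm jg)}=e^{i\omega v}\big\{1-(1-e^{\pm i\omega g})^2\big\}.
\end{equation}

\emph{Step 2: an inequality for $S$.} Let $d(\omega)=\|\min\{4,\omega^2g^2\}\|$, so that $\|U_\omega^\pm-e^{i\omega v}\|\le d(\omega)$.
Both $\cos(\omega v)/\omega$ and $\sin(\omega v)/\omega$ have gradient $g$. Hence the real number $\cA(e^{i\omega v})$ is at most $2\omega^2S^2$.
Expanding around $e^{i\omega v}$ and using Cauchy--Schwarz for $\cA$, we get
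\[
|\mathrm{Im}\,\cA(U_\omega^-,U_\omega^+)|\le2\sqrt2\,\omega S\,d(\omega)+d(\omega)^2 .
\]
Rescaling at each $x$ gives
\begin{equation}\label{eq:d2}
\int_0^\infty d(\omega)^2\omega^{-3}\,\ud\omega=\|g\|^2\int_0^\infty\min\{4,t^2\}^2\,t^{-3}\,\ud t=4\|g\|^2 .
\end{equation}
Let $D=\int_0^\infty d(\omega)\omega^{-2}\ud\omega$.
Taking the supremum over $v$ in \eqref{eq:id} yields $2c_0S^2\le2\sqrt2\,SD+4\|g\|^2$.
As $S$ is finite, $S^2\le C(D^2+\|g\|^2)$.

\emph{Step 3: a bound on $D$.} Split the integral at $1/\ell$ and $L/\ell$.
On the first range, $d(\omega)\le\omega^2\ell\|g\|$. On the second, use Cauchy--Schwarz and \eqref{eq:d2}. On the third, $d(\omega)\le4\pi(g>0)^{1/2}$. This gives
\[
D\le\|g\|+2\|g\|\sqrt{\log L}+4\ell L^{-1}\pi(g>0)^{1/2},
\]
and the lemma follows.
\end{proof}

\begin{proposition}\label{pr:signed}
If $g$ is a gradient of $u$ and $\eta\in(0,1]$, then $\cA(u)\le C\log(e/\eta)\|g\|^2+\eta\|u\|^2$.
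\end{proposition}
\begin{proof}
For $k\in\mathbb Z$, let $\varphi_k$ be the continuous function that vanishes outside $(2^{k-1},2^{k+1})$, equals $2^k$ at $2^k$, and is linear on $[2^{k-1},2^k]$ and $[2^k,2^{k+1}]$.
Then $\sum_k\varphi_k(t)=t_+$, and $\sum_k|\varphi_k'|\le3$ almost everywhere.
Let $I_x=[u(x)-g(x),u(x)+g(x)]$. The intervals $I_x$ and $I_y$ meet whenever $a(x,y)\ne0$. Define
\[
u_k(x)=\min_{I_x}\varphi_k,\qquad g_k(x)=\max_{I_x}\varphi_k-\min_{I_x}\varphi_k .
\]
Evaluating $\varphi_k$ at a point of $I_x\cap I_y$ shows that $g_k$ is a gradient of $u_k$. Moreover,
\begin{equation}\label{eq:dy}
g_k\le2^k,\qquad0\le u_+-\sum_ku_k\le\sum_kg_k\le6g,\qquad\sum_k4^k\ind\{g_k>0\}\le6(|u|+g)^2 .
\end{equation}
The last bound holds because $g_k(x)>0$ forces $2^{k-1}<u(x)+g(x)$.

If $u_k(x)>0$, then $I_x\subset(2^{k-1},2^{k+1})$.
So only finitely many $u_k$ are nonzero, and $\cA(u_k,u_l)=0$ for $|k-l|\ge2$.
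Separating even and odd indices gives $\cA(\sum_ku_k)\le2\sum_k\cA(u_k)$.
Apply Lemma~\ref{lm:fourier} to each $u_k$ with $\ell=2^k$. By \eqref{eq:dy} and $\sum_kg_k^2\le36g^2$,
\[
\cA(u_+)\le4\sum_k\cA(u_k)+72\|g\|^2\le C\big\{\|g\|^2\log L+L^{-2}\|u\|^2\big\}.
\]
The same argument applies to $-u$.
Hence $\cA(u)\le C_1\{\|g\|^2\log L+L^{-2}\|u\|^2\}$ for a universal constant $C_1$.
Take $L=\max\{e,(C_1/\eta)^{1/2}\}$.
\end{proof}

\subsection{Proofs for the Main Text}

\begin{proof}[Proof of Theorem~\ref{th:ground}]
(i) For $x,y\in\cX$, let $a(x,y)=\mathrm{Re}\{\overline{\psi(x)}A_{xy}\psi(y)\}$.
Its row sums vanish because $A\psi=0$. For real $u$, we have $\cA(u)=\langle u\psi,A\,u\psi\rangle\in[0,\|u\|^2]$.
Order $\cX$ so that $\pi$ is nondecreasing.
Let $g(x)$ be the largest value of $|u(y)-u(x)|$ over the states $y$ that come after $x$ and have $H_{xy}\ne0$, or zero if there are none.
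Then $g$ is a gradient of $u$. By \eqref{eq:N},
\[
\|g\|^2\le\sum_{\{x,y\}:\,H_{xy}\ne0}\{\pi(x)\wedge\pi(y)\}\,(u(x)-u(y))^2\le N\cE_\mh(u).
\]
Proposition~\ref{pr:signed} now gives (i).

(ii) Let $u=u_1+iu_2$ lie in the complex span of real eigenfunctions for $\lambda_0,\dots,\lambda_k$.
Since $A$ is positive semidefinite, part (i) gives
\[
\langle u\psi,A\,u\psi\rangle\le2\cA(u_1)+2\cA(u_2)\le2\{CN\log(e/\eta)\lambda_k+\eta\}\|u\|^2 .
\]
The map $u\mapsto u\psi$ is an isometry into $\mathbb C^\Omega$, so this holds on a subspace of dimension $k+1$.
The Courant--Fischer theorem gives $\delta_k\le2CN\log(e/\eta)\lambda_k+2\eta$. Take $\eta=\delta_k/4$.

(iii) Apply (i) to $u-\pi(u)$ with $\eta=\delta/2$.
By \eqref{eq:gs}, the last term is at most $\cA(u)/2$, so $\cA(u)\le CN\log(e/\delta)\cE_\mh(u)$.
Since $f\psi\perp\psi$, Cauchy--Schwarz gives $\pi(fu)^2\le\langle f\psi,A^{-1}f\psi\rangle\,\cA(u)$.
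Now use \eqref{eq:R} and Lemma~\ref{lm:mse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:mix}]
We may assume $|\cX|\ge2$. The lazy chain has nonnegative spectrum and gap $\lambda_1/2$.
Its total variation distance from $\pi$ after $t$ steps is therefore at most $\frac12\pi(x_0)^{-1/2}e^{-t\lambda_1/2}$.
Apply Theorem~\ref{th:ground}(ii) with $k=1$.
\end{proof}

\end{document}
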